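# One cut-generating function against many

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut-generating function turns the columns of a $q\times n$ matrix $R$ into an inequality valid for $\{x\in\mathbb R^n_+ : Rx\in S\}$. We bound what any family of such functions, fixed before $R$ is known, can achieve. We assume that $R$ has independent standard Gaussian entries and that $n/q\to\infty$, and we measure cuts by their $\ell_1$-depth.

Let $S$ be any nonempty closed set with $0\notin S$. If $q=n^{o(1)}$, the cut from one suitable function reaches asymptotically at least half the depth of all the cuts from any family of $\exp(o(n\log n))$ functions. If $q\leqslant n^{1-c}$ with $c>0$ fixed, a family of $\exp(b\,n\log(n/q))$ functions, $b\geqslant 2$, gains at most a factor $O(\sqrt{b/\log b})$, and this order is optimal.

When $S$ is a product of $\omega(\log n)$ copies of a fixed set, we find the exact limiting depth. When $S=\mathbb Z^q-f$ and $\omega(\log n)$ entries of $f$ tend to $1/2$, no family of $\exp(o(n\log(n/q)))$ functions, on any number of rows, improves on Gomory's one-row cuts by more than a factor $1+o(1)$. Yet arbitrarily deeper cuts are valid.

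**Keywords:** Integer programming; Cut-generating functions; $S$-free sets; Multi-row cuts; Gaussian processes

## 1 Introduction

### 1.1 The depth of a family of cuts, examples

We work in the model of Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [CCDLM2013, CCDLM2015]. A nonempty closed set $S\subset\mathbb R^q$ with $0\notin S$ is fixed. Each matrix $R=[r_1,\dots,r_n]$ defines an instance

$$X(R,S):=\{x\in\mathbb R^n_+ : Rx\in S\}.$$

Here a *cut-generating function* (CGF) is a sublinear function $\rho:\mathbb R^q\to\mathbb R$ with $\rho\geqslant1$ on $S$. It yields the valid inequality

$$\sum_{j=1}^n\rho(r_j)x_j\geqslant 1. \tag{1}$$

Sublinearity is no restriction, since any function making (1) valid for all instances is bounded below by a sublinear one with the same property [CCDLM2015]. Typical CGF's are the gauges of *$S$-free sets*, that is, of closed convex neighborhoods of $0$ whose interior misses $S$.

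**Definition 1 (Depth).** *The* depth *of a family $\mathcal F$ of CGF's on the instance $R$ is*

$$D(\mathcal F):=\inf\Big\{\sum_j x_j : x\geqslant0\text{ satisfies (1) for all }\rho\in\mathcal F\Big\}.$$

*For a single function we write $D(\rho)$.* □

This is the bound obtained for unit reduced costs by adding all the cuts of the family at once. Note that $D(\rho)\geqslant t$ exactly when $\rho(tr_j)\leqslant1$ for all $j$.

*Example 1 (Integrality).* Take $S=\mathbb Z^q-f$ with $0\neq f\in[0,1)^q$, as in [ALWW2007]. Each row with $f_i\ne0$ gives Gomory's function

$$\rho_i(r)=\max\Big\{\frac{r^i}{1-f_i},\,-\frac{r^i}{f_i}\Big\}.$$

We call this family $\mathcal G$. A main motivation for the theory of CGF's has been to find multi-row formulas that do better than $\mathcal G$. □

*Example 2 (Complementarity).* Take $S=S_0^k$, where

$$S_0=\{(y,z)\in\mathbb R^2_+ : yz=0\}-(1,1).$$

Each of the $k$ pairs gives the disjunctive CGF $\max\{-y,-z\}$, which takes both signs. □

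### 1.2 One function against many

If the function may be designed after seeing $R$, CGF's produce all cuts under a mild condition [CWY2015]. Their appeal, however, is that they can be written down in advance. We therefore ask how large a prescribed family must be before it does substantially better than a single formula.

Unless stated otherwise, **the entries of $R$ are independent standard Gaussian variables, and $\mathcal F$ does not depend on $R$**. Any other nonsingular covariance of the columns can be absorbed into $S$ by a linear map. All limits are taken as $n/q\to\infty$, and "with high probability" means with probability tending to $1$.

For a finite nonempty family $\mathcal F$, set

$$\Lambda:=\log\frac nq,\qquad b:=\frac{\log|\mathcal F|}{n\Lambda},\qquad A(b):=\min\Big\{1+\sqrt{2b},\ 64\sqrt{\frac{2+b}{\log(2+b)}}\Big\}. \tag{2}$$

**Theorem 1 (One against many).** *For every $S$ and $n$ there is a CGF $\rho^*$ such that every finite family $\mathcal F$ of CGF's satisfies, with high probability,*

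$$D(\mathcal F)\leqslant(1+o(1))\Big(A(b)+\sqrt{\frac{\log n}{\Lambda}}\Big)\,D(\rho^*).$$

*The error term and the probability are uniform in $S$ and $\mathcal F$.*

When $q=n^{o(1)}$ and $\log|\mathcal F|=o(n\log n)$, the factor is $2+o(1)$. Nothing is assumed about the number of rows, the number of facets, or the cost of evaluating the functions. Since all cuts are added, the bound also holds for every rule that selects among them after seeing $R$.

### 1.3 Goals and outline of the paper

Section 2 proves Theorem 1 and gives a version for families with real parameters. Section 3 treats product sets, for which more can be said.

– For $\omega(\log n)$ identical factors and $b\to0$, the best depth converges to a constant determined by one factor (Theorem 3).

– In Example 1, if $\omega(\log n)$ entries of $f$ tend to $1/2$, Gomory's cuts are asymptotically optimal among families with $b\to0$ (Theorem 4). For families of size $e^{o(n)}$, a depth bound also holds for Gaussian perturbations of arbitrary matrices (Theorem 5).

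– The scale $n\log n$ and the order of growth of $A$ are both sharp (Theorem 6 and Corollary 1).

Earlier comparisons concern particular classes of lattice-free sets. Worst-case results appear in [BBCM2011] for two rows, and in [ABP2018] in terms of the number of facets. Probabilistic comparisons of two-row cuts with split cuts appear in [BCM2011, DWW2011, HAN2011]. In the pure integer model, [BCDZ2019] shows that Gomory's function is optimal for a volume criterion. Basu and Sankaranarayanan [BS2019] ask for simple families that approximate the closure of all CGF's, and give one whose guarantee depends on $q$ and $f$. Our bounds limit what any such family can do as $q$ grows, and Theorem 1 needs no lattice structure.

Our results concern one round of cuts, continuous variables $x_j$, and the depth of Definition 1. They do not address integer lifting, cuts of higher rank, or reduced costs of widely different sizes.

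## 2 Sample means of sublinear functions

The uniform vector $x_j=t/n$ satisfies (1) when the sample mean of $\rho$ is at least $1/t$. We show that no member of $\mathcal F$ has a sample mean far below its expectation. Concentration and a union bound give this for $e^{o(n)}$ functions. To go further, we split each function into a polyhedral part, controlled uniformly, and a remainder with much smaller fluctuations.

### 2.1 Basic facts

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\xi$ for a standard Gaussian vector of the appropriate dimension. For $\varphi:\mathbb R^q\to\mathbb R$ we set

$$\mathbb E\varphi:=\mathbb E\varphi(\xi),\qquad \widehat{\mathbb E}\varphi:=\frac1n\sum_j\varphi(r_j),\qquad \bar r:=\frac1n\sum_jr_j .$$

A sublinear $\rho$ is the support function $\sigma_G(r)=\max_{d\in G}d^\top r$ of a compact convex set $G$. Its Lipschitz constant is $L(\rho)=\max_{d\in G}|d|=\max_B\rho$, and $\rho\geqslant0$ exactly when $0\in G$.

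We use the following known results. For (a), (b) and (d), and for the usual bounds on nets, see [V2018].

**(a)** If $\varphi$ is $L$-Lipschitz, then $\mathbb E e^{\lambda(\varphi-\mathbb E\varphi)}\leqslant e^{\lambda^2L^2/2}$ for all real $\lambda$. Hence its variance is at most $L^2$, and each one-sided deviation of size $u$ has probability at most $e^{-u^2/2L^2}$. The maximum of $m$ such centered variables has mean at most $L\sqrt{2\log m}$.

**(b)** If $d_1,\dots,d_m$ have pairwise distances at least $\delta$, the Sudakov–Fernique inequality gives $\mathbb E\max_ad_a^\top\xi\geqslant(1-o(1))\,\delta\sqrt{\log m}$ as $m\to\infty$.

**(c)** Let the random vector $y$ have a log-concave density with respect to the standard Gaussian measure. Its covariance matrix is at most the identity [BL1976]. If also $\mathbb Ey=0$, then $\operatorname{Var}|y|^2\leqslant2\,\mathbb E|y|^2$ [CFM2004].

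**(d)** With high probability, the operator norm of $R$ is at most $2\sqrt n$.

**(e)** If $pn\geqslant8$, the probability that some half-space of Gaussian measure at least $p$ contains no column is at most $2(2en/(q+1))^{q+1}2^{-pn/2}$ [BEHW1989].

Take $p=\Lambda^2e^{-\Lambda}$ in (e). With high probability, $\max_ju^\top r_j\geqslant(1-o(1))\sqrt{2\Lambda}$ for every unit vector $u$. This is the familiar inclusion

$$\operatorname{conv}\{r_1,\dots,r_n\}\supset(1-o(1))\sqrt{2\Lambda}\,B. \tag{3}$$

### 2.2 Polyhedral parts and remainders

For the rest of this section, set

$$\eta:=1/\Lambda,\qquad m:=\lfloor e^\Lambda/\Lambda^4\rfloor ,$$

so that $\log m=(1-o(1))\Lambda$.

**Definition 2 (Regular matrix).** *We call $R$* regular *if $\widehat{\mathbb E}h\geqslant\mathbb Eh-\eta$ whenever $h$ is a maximum of at most $m$ affine functions with slopes in $B$.* □

**Lemma 1.** *With high probability, $R$ is regular.*

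*Proof.* Let $\theta=\eta/7$. We may assume that the largest intercept of $h$ is $0$.

Delete the pieces with intercept below $-m/\theta$, and call the result $h'\leqslant h$. Compare each deleted piece with a piece of intercept $0$, using $(y-K)^+\leqslant y^2/4K$. Each deletion lowers the Gaussian mean by at most $\theta/m$, so $\mathbb Eh'\geqslant\mathbb Eh-\theta$.

Round the slopes of $h'$ to a fixed $(\theta/\sqrt m)$-net of $B$, and its intercepts to multiples of $\theta$. If $e_a$ are the errors in the slopes, the resulting function $h''$ satisfies

$$|h'(r)-h''(r)|\leqslant\theta+\Big(\sum_a(e_a^\top r)^2\Big)^{1/2}.$$

The right-hand side has Gaussian mean at most $2\theta$. Under (d), its sample mean is at most $3\theta$.

The number of possible functions $h''$ is at most

$$\big[(3\sqrt m/\theta)^q(m/\theta^2+2)\big]^m=\exp\big(O(n/\Lambda^3)\big).$$

By (a), each of them violates $\widehat{\mathbb E}h''\geqslant\mathbb Eh''-\theta$ with probability at most $\exp(-n/(98\Lambda^2))$. With high probability none does, and then $\widehat{\mathbb E}h\geqslant\mathbb Eh-7\theta$ for every $h$. □

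Apply regularity to $u^\top r$ and to $(u^\top r)^+$, and recall that $\mathbb E(u^\top\xi)^+=|u|/\sqrt{2\pi}$. For large $\Lambda$ we obtain

$$|\bar r|\leqslant\eta,\qquad \frac1n\sum_j(u^\top r_j)^+\geqslant\frac{|u|}3\quad\text{for all }u. \tag{4}$$

The next lemma is an exponential-moment form of the sparsification of Gaussian suprema. That phenomenon was found by De, Nadimpalli, O'Donnell and Servedio [DNOS2024], and its optimal form is due to Nadimpalli [N2026]. We claim no novelty for the method, but we prove the version that we need.

**Lemma 2 (Sparsification).** *Let $T\subset\mathbb R^q$ be finite and let $\varepsilon>0$. Suppose that the map $d\mapsto\tilde d$ takes at most $m$ values on $T$ and satisfies $|d-\tilde d|\leqslant\delta$. Then there are a maximum $h$ of at most $m$ affine functions, with slopes among the $\tilde d$, and a function $Y$ such that*

$$|\sigma_T-h-Y|\leqslant\varepsilon,\qquad \mathbb Ee^{\lambda Y}\leqslant e^{\lambda^2\delta^2/2}\quad\text{for all }\lambda\in\mathbb R .$$

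*Proof.* Choose $\beta>0$ with $\log|T|\leqslant\beta\varepsilon$. For $s\in[0,1]$ and $c\in\mathbb R^T$, set

$$\ell_d(r)=(d+s(\tilde d-d))^\top r+c_d,\qquad F=\frac1\beta\log\sum_{d\in T}e^{\beta\ell_d},\qquad p_d=e^{\beta(\ell_d-F)} .$$

The weights $p_d$ are positive, sum to $1$, and are log-concave in $r$. Let $\nu_d$ be the probability measure whose density with respect to the Gaussian measure is proportional to $p_d$. Let $\mu_d(s,c)$ be its mean.

The map $\mu_d$ is smooth. Integration by parts gives $\mu_d=\int\nabla\log p_d\,d\nu_d$, so it is bounded uniformly in $(s,c)$. Hence the system

$$c_d'(s)=-(\tilde d-d)^\top\mu_d(s,c(s)),\qquad c(0)=0,$$

has a solution on $[0,1]$. Writing $F_s$ for $F$ along this solution, we have

$$\partial_sF_s(r)=\sum_dp_d(r)\,(\tilde d-d)^\top(r-\mu_d).$$

By (c), every exponential tilt of $\nu_d$ has covariance at most the identity. Integrating this bound on the Hessian of the logarithmic Laplace transform gives

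$$\int e^{u^\top(r-\mu_d)}\,d\nu_d\leqslant e^{|u|^2/2}.$$

Jensen's inequality in $d$ now yields $\mathbb Ee^{\lambda\partial_sF_s}\leqslant e^{\lambda^2\delta^2/2}$ for all $\lambda$. Jensen's inequality in $s$ yields the same bound for $Y:=F_0-F_1$.

Finally, let $h(r)=\max_d\{\tilde d^\top r+c_d(1)\}$, where only one piece per slope is needed. Both $F_0-\sigma_T$ and $F_1-h$ take values in $[0,\varepsilon]$. □

For very large families we also need a small-ball estimate. It follows the approach of Latała and Oleszkiewicz [LO2005], with invariance under column permutations in place of central symmetry.

**Lemma 3 (Small values).** *Let $\varphi$ be sublinear and $\delta$-Lipschitz. Set $H(R)=\sum_j\varphi(r_j-\bar r)$ and suppose that $\mathbb EH=nv>0$. For $0<\varepsilon\leqslant1/2$,*

$$\mathbb P(H\leqslant\varepsilon nv)\leqslant\exp\Big(-\frac{nv^2}{4\delta^2}\log_4\frac1{2\varepsilon}\Big).$$

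*Proof.* Regard $R$ as a vector of $\mathbb R^{qn}$ and let $\Phi(s)=\log\mathbb E\exp(-e^sH)$. Since $H$ is positively homogeneous,

$$\Phi(s)=\text{const}-qns+\log\int\exp\big(-H(y)-e^{-2s}|y|^2/2\big)\,dy .$$

Therefore $\Phi''(s)=\operatorname{Var}_s|R|^2-2\,\mathbb E_s|R|^2$. The subscript refers to the Gaussian law reweighted by the log-concave function $\exp(-e^sH)$.

This law has mean zero. Indeed, all columns have the same mean by permutation invariance. Also, $\bar r$ remains a centered Gaussian vector, because it is independent of the differences $r_j-\bar r$. By (c), $\Phi$ is concave.

Set $K=nv^2/\delta^2$ and $e^{s_0}=v/\delta^2$. The function $H$ is $\delta\sqrt n$-Lipschitz, so (a) gives $\Phi(s_0)\leqslant-K/2$. Jensen's inequality gives $\Phi(s_0-\log4)\geqslant-K/4$. By concavity,

$$\Phi(s_0+k\log4)\leqslant-K/2-kK/4\quad\text{for all real }k\geqslant0 .$$

Markov's inequality bounds the probability in question by $\exp(4^k\varepsilon K-K/2-kK/4)$. Take $4^k=1/(2\varepsilon)$. □

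### 2.3 A point that satisfies all the cuts

The set $S$ plays no role in the next theorem.

**Theorem 2 (Common point).** *Let $\mathcal F$ be a finite family of sublinear functions, with $b$ as in* (2)*. With high probability there is $x\geqslant0$ such that*

$$\sum_jx_j\leqslant(1+o(1))A(b)\qquad\text{and}\qquad\sum_j\rho(r_j)x_j\geqslant\mathbb E\rho\quad\text{for all }\rho\in\mathcal F .$$

*The error term and the probability are uniform in $\mathcal F$.*

*Proof.* We will construct $x$ with $Rx=0$. Subtracting a linear function from $\rho$ then changes neither side of the required inequality. So we may assume that each $\rho=\sigma_G\in\mathcal F$ is nonnegative, and we may discard the zero function.

Write $w=\mathbb E\rho$, $\hat w=\widehat{\mathbb E}\rho$ and $L=L(\rho)$. The main task is to show that, with high probability,

$$w\leqslant(1+o(1))A(b)\,\hat w\quad\text{for all }\rho\in\mathcal F. \tag{5}$$

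*Step 1: a net of $G$.* Let $d_1=0$. Successively choose $d_2,\dots,d_m\in G$, each as far as possible from the set of its predecessors. Let $\delta>0$ be the distance from $d_m$ to its predecessors. The points $d_a$ are $\delta$-separated, and every point of $G$ lies within $\delta$ of one of them. These objects do not depend on $R$.

Suppose that $R$ is regular. Since $\rho(r)\geqslant(d^\top r)^+$ for $d\in G$, (4) gives $L\leqslant3\hat w$. Apply regularity to the function $\max_ad_a^\top r\leqslant\rho(r)$, and then use (b):

$$\mathbb E\max_ad_a^\top\xi\leqslant(1+3\eta)\hat w,\qquad\delta\leqslant(1+o(1))\frac{\hat w}{\sqrt\Lambda}. \tag{6}$$

*Step 2: the bound $1+\sqrt{2b}$.* Choose a finite $T\subset G$ with $\mathbb E\sigma_T\geqslant w-\eta L$. Apply Lemma 2 with $\varepsilon=\eta L$, sending each point of $T$ to a nearest $d_a$. The exponential bound implies $\mathbb EY=0$ and

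$$\mathbb P\Big(\widehat{\mathbb E}Y<-\delta\sqrt{2(b\Lambda+1)}\Big)\leqslant e^{-n(b\Lambda+1)}=\frac{e^{-n}}{|\mathcal F|}.$$

With high probability, $R$ is regular and this event occurs for no member of $\mathcal F$. Then

$$\hat w\geqslant\widehat{\mathbb E}h+\widehat{\mathbb E}Y-\eta L\geqslant\mathbb Eh+\widehat{\mathbb E}Y-2\eta L\geqslant w-4\eta L-\delta\sqrt{2(b\Lambda+1)} .$$

Using $L\leqslant3\hat w$ and (6), we get $w\leqslant(1+o(1))(1+\sqrt{2b})\,\hat w$.

*Step 3: the bound $\Gamma:=64\sqrt{(2+b)/\log(2+b)}$.* Let $\varphi_a$ be the support function of $(G-d_a)\cap\delta B$. Then

$$\rho(r)=\max_a\{d_a^\top r+\varphi_a(r)\}.$$

Let $\varphi$ be a function $\varphi_a$ of largest Gaussian mean. Define $H$ as in Lemma 3, so that $v=\sqrt{1-1/n}\;\mathbb E\varphi$. If $R$ is regular and $\Lambda$ is large, then (a), (6) and (4) give

$$w\leqslant\mathbb E\max_ad_a^\top\xi+\mathbb E\varphi+\delta\sqrt{2\log m}\leqslant\mathbb E\varphi+3\hat w,\qquad \frac Hn\leqslant\hat w+(L+\delta)|\bar r|\leqslant2\hat w .$$

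Consider the event that $R$ is regular and $\hat w<w/\Gamma$. If this event is nonempty, the deterministic numbers $v$ and $\delta$ satisfy

$$v\geqslant w/2,\qquad\delta\leqslant\frac{2w}{\Gamma\sqrt\Lambda}.$$

Moreover, $H\leqslant(4/\Gamma)nv$ on the event. Since $\Gamma\geqslant64$, we have $\log_4(\Gamma/8)\geqslant\frac13\log\Gamma$. By Lemma 3, the event has probability at most

$$\exp\big(-n\Lambda\,\Gamma^2\log\Gamma/192\big)\leqslant e^{-n\Lambda(b+1)}=\frac{e^{-n\Lambda}}{|\mathcal F|},$$

where we used $\log\Gamma\geqslant\frac14\log(2+b)$. A union bound completes the proof of (5).

*Step 4: the point.* By (4), the convex hull of the columns contains $B/3$, and $|\bar r|\leqslant\eta$. Hence $-\bar r=Ry$ for some $y\geqslant0$ with $\sum_jy_j\leqslant3\eta$.

Let $A'$ be the factor in (5) and put $x_j=A'(1/n+y_j)$. Then $Rx=0$ and $\sum_jx_j\leqslant(1+3\eta)A'$. Since $\rho\geqslant0$, we also have $\sum_j\rho(r_j)x_j\geqslant A'\hat w\geqslant w$. □

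*Proof of Theorem 1.* Define

$$\kappa_n:=\inf\big\{\mathbb E\rho+\sqrt{2\log n}\,L(\rho):\rho\text{ is a CGF}\big\}.$$

This number is positive, because $\mathbb E\rho\geqslant0$ and $L(\rho)\geqslant1/\operatorname{dist}(0,S)$. Choose $\rho^*$ within a factor $1+1/n$ of the infimum. By (a), with high probability all columns satisfy

$$\rho^*(r_j)\leqslant\mathbb E\rho^*+(\sqrt{2\log n}+1)L(\rho^*).$$

Hence $D(\rho^*)\geqslant(1-o(1))/\kappa_n$.

Now assume (3) and the conclusion of Theorem 2, and let $0<t<D(\mathcal F)$. Every $x\geqslant0$ with $\sum_jx_j=t$ violates some cut of the family. By the minimax theorem, some convex combination $\bar\rho$ of members of $\mathcal F$ satisfies $\bar\rho(r_j)\leqslant1/t$ for all $j$.

The function $\bar\rho$ is a CGF. The point of Theorem 2 and the inclusion (3) give, respectively,

$$\mathbb E\bar\rho\leqslant\frac{(1+o(1))A(b)}t,\qquad L(\bar\rho)\leqslant\frac{1+o(1)}{t\sqrt{2\Lambda}} .$$

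Thus $t\kappa_n\leqslant(1+o(1))\big(A(b)+\sqrt{(\log n)/\Lambda}\big)$. Let $t$ increase to $D(\mathcal F)$. □

### 2.4 Families with real parameters

The usual families of CGF's are infinite but have few parameters. A standard argument covers them.

**Proposition 1.** *Let $\mathcal F$ be a possibly infinite family of nonnegative CGF's. Suppose that the sets $\{\rho>u\}$, for $\rho\in\mathcal F$ and $u>0$, form a class of VC-dimension $o(n)$. Then the conclusions of Theorems 1 and 2 hold with $A(b)$ replaced by $1$.*

*Proof.* By separability, we may assume that $\mathcal F$ is countable. By the Vapnik–Chervonenkis theorem [V2018], with high probability the empirical and Gaussian measures of all these sets differ by at most some $\Delta=o(1)$.

Let $w=\mathbb E\rho$. Nonnegativity gives $L(\rho)\leqslant\sqrt{2\pi}\,w$, so $\mathbb E\rho^2\leqslant8w^2$ by (a). For $K=\Delta^{-1/2}$,

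$$\widehat{\mathbb E}\rho\geqslant\int_0^{Kw}\big(\mathbb P(\rho(\xi)>u)-\Delta\big)\,du\geqslant w\Big(1-\frac2K-K\Delta\Big)=(1-o(1))w .$$

This replaces (5), and a uniform vector $x$ gives the conclusion of Theorem 2. In the proof of Theorem 1, compactness of the simplex reduces the minimax step to a finite subfamily. □

For example, the proposition covers all split cuts as soon as $n/q\to\infty$. It covers the gauges of all $S$-free polyhedra with $N\geqslant2$ facets if $qN\log N=o(n)$, and those of all $S$-free ellipsoids if $q^2=o(n)$.

## 3 Product sets

### 3.1 The limiting depth

In Examples 1 and 2, $S$ is a product of low-dimensional sets. The following number measures what one factor can contribute.

**Definition 3 (Scale).** *The* scale *$\tau(S_0)\in[0,+\infty]$ of a nonempty closed set $S_0$ is the infimum of the numbers $t>0$ such that*

$$\mathbb E\psi(t\xi)\geqslant\inf_{S_0}\psi\quad\text{for every convex Lipschitz function }\psi. \tag{7}$$

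□

The left-hand side is even and convex in $t$, so (7) persists when $t$ grows. The next lemma rests on the classical argument that the convex order is stable under products [SS2007].

**Lemma 4.** *If $S_1,\dots,S_k$ satisfy* (7) *with the same $t$, so does their product. Every translate of $\mathbb Z$ satisfies* (7) *with $t=\sqrt{\pi/8}$.*

*Proof.* Let $\psi\geqslant\alpha$ on the product. We claim that

$$\mathbb E\psi(t\xi_1,\dots,t\xi_i,y_{i+1},\dots,y_k)\geqslant\alpha\quad\text{whenever }y_{i+1}\in S_{i+1},\dots,y_k\in S_k .$$

This holds for $i=0$. The expression for $i-1$ is convex and Lipschitz in $y_i$, so (7) gives the claim for $i$. The case $i=k$ is the first assertion.

Next let $\psi\geqslant\alpha$ on $\mathbb Z-f$, with $0\leqslant f<1$, and let $U$ be uniform on $[-1,1]$. Conditioning on whether $U>1-2f$ gives

$$\mathbb E\psi(U)\geqslant f\psi(1-f)+(1-f)\psi(-f)\geqslant\alpha .$$

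A standard Gaussian variable has the law of $WU$, where $W$ is the norm of an independent standard Gaussian vector of $\mathbb R^3$. Since $\mathbb EW=\sqrt{8/\pi}$, Jensen's inequality in $W$ gives $\mathbb E\psi(\sqrt{\pi/8}\,\xi)\geqslant\mathbb E\psi(U)$. □

**Theorem 3 (Products).**

(i) *If $S=S_1\times\dots\times S_k$, then every finite family $\mathcal F$ of CGF's satisfies, with high probability,*

$$D(\mathcal F)\leqslant(1+o(1))\,A(b)\max_i\tau(S_i).$$

*For a family as in Proposition 1, the same holds with $A(b)$ replaced by $1$.*

(ii) *Let $S=S_0^k$, with $S_0$ fixed and $k/\log n\to\infty$. For every fixed $0<t<\tau(S_0)$, there is one CGF $\rho$ with $D(\rho)\geqslant t$ with high probability.*

*Proof.* (i) Let $t>\max_i\tau(S_i)$. By Lemma 4, every CGF satisfies $t\,\mathbb E\rho=\mathbb E\rho(t\xi)\geqslant1$. If $x$ is the point of Theorem 2 or Proposition 1, then $tx$ satisfies all the cuts. Let $t$ decrease to $\max_i\tau(S_i)$.

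(ii) Since (7) fails, some convex Lipschitz $\psi$ satisfies $\mathbb E\psi(t\xi)<\alpha:=\inf_{S_0}\psi$. Set

$$V=\Big\{(y_1,\dots,y_k):\frac1k\sum_i\psi(y_i)\leqslant\alpha\Big\}.$$

By Jensen's inequality, $\psi(0)<\alpha$. Thus $V$ is a neighborhood of $0$ whose interior is given by the strict inequality, and so it is $S$-free. By (a), $\mathbb P(tr_j\notin V)\leqslant e^{-ck}$ for a constant $c>0$. With high probability $V$ contains every $tr_j$, and then its gauge has depth at least $t$. □

In the setting of (ii), the best limiting depth of families with $b\to0$ is therefore exactly $\tau(S_0)$, and a single function approaches it.

*Example 3.* Return to Example 2. Conditionally on the sign of $\xi^1-\xi^2$, the mean of $\sqrt\pi\,\xi$ is $\pm(1,-1)\in S_0$. Hence $\tau(S_0)\leqslant\sqrt\pi$.

On the other hand, $\max\{-y,-z\}$ has Gaussian mean $1/\sqrt\pi$. If $k/\log n\to\infty$, then by (a) the average of the $k$ one-pair cuts has depth at least $\sqrt\pi-o(1)$ with high probability. These elementary cuts are thus asymptotically optimal among families with $b\to0$. □

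### 3.2 Gomory's cuts

Let $S=\mathbb Z^q-f$. We say that $f$ is *balanced* if there is a set $I$ of rows with

$$\frac{|I|}{\log n}\to\infty\qquad\text{and}\qquad\max_{i\in I}|f_i-1/2|\to0 .$$

A uniformly random $f$ has such a set of rows with high probability when $q/\log n\to\infty$.

**Theorem 4 (Optimality of Gomory's cuts).** *Let $S=\mathbb Z^q-f$ with $f$ balanced. Let $\mathcal F$ be a family of CGF's with $\log|\mathcal F|=o(n\log(n/q))$, or a family as in Proposition 1. With high probability,*

$$D(\mathcal G)=\sqrt{\pi/8}+o(1)\qquad\text{and}\qquad D(\mathcal F)\leqslant(1+o(1))D(\mathcal G).$$

*Proof.* Theorem 3(i) and Lemma 4 bound both depths by $\sqrt{\pi/8}+o(1)$. For the lower bound on $D(\mathcal G)$, average Gomory's cuts over $I$. The resulting coefficients satisfy

$$\frac1{|I|}\sum_{i\in I}\rho_i(r_j)\leqslant(2+o(1))\,\frac1{|I|}\sum_{i\in I}|r_j^i| . \tag{8}$$

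By (a) and a union bound, with high probability the last average is at most $\sqrt{2/\pi}+o(1)$ for all $j$. Hence $D(\mathcal G)\geqslant\sqrt{\pi/8}-o(1)$. □

For smaller families, it is enough that the matrix contain some noise. In the next theorem $q$ is unrestricted, and the family may be designed with full knowledge of the unperturbed matrix.

**Theorem 5 (Perturbed matrices).** *Let $S=\mathbb Z^q-f$ and $R=M+\sigma N$, where $M$ is any fixed matrix, $\sigma>0$, and $N$ is standard Gaussian. Let $\mathcal F$ be a finite family of CGF's independent of $N$, and let $0<\varepsilon\leqslant1$. With probability at least $1-|\mathcal F|e^{-n\varepsilon^4/202}$,*

$$D(\mathcal F)\leqslant(1+\varepsilon)^2\frac{\sqrt{\pi/8}}\sigma .$$

*In particular, suppose that $n\to\infty$, $\log|\mathcal F|=o(n)$, $f$ is balanced, and the entries of $M$ lie in $[-a,a]$. Then, with probability tending to $1$,*

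$$D(\mathcal F)\leqslant(1+o(1))\Big(1+\sqrt{\frac\pi2}\,\frac a\sigma\Big)D(\mathcal G).$$

*Proof.* Set $s=(1+\varepsilon)\sqrt{\pi/8}$ and $t=s/\sigma$. Let $v$ be the average of the columns of $tM$.

Fix $\rho=\sigma_G\in\mathcal F$. Every point of $\mathbb R^q$ lies within a bounded distance of $S$, so $\rho$ is bounded below. By homogeneity $\rho\geqslant0$, that is, $0\in G$. Define

$$G'=\{d\in G:d^\top v\geqslant-1/\varepsilon\},\qquad\rho'=\sigma_{G'},\qquad\mu=\mathbb E\rho'(v+s\xi).$$

We claim that $\mu\geqslant1$. If $\rho(v)\geqslant1$, then $\rho'(v)\geqslant1$ and Jensen's inequality applies. Otherwise, take $z\in S$ and $d\in G$ with $d^\top z\geqslant1$, and put $z'=v+(1+\varepsilon)(z-v)$.

– If $d\in G'$, then $d^\top z'=(1+\varepsilon)d^\top z-\varepsilon d^\top v\geqslant1$.

– If $d\notin G'$, choose $\lambda\in(0,1)$ with $\lambda d^\top v=-1/\varepsilon$. Then $\lambda d\in G'$ and $\lambda d^\top z'\geqslant1$.

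Thus the function $y\mapsto\rho'(v+(1+\varepsilon)y)$ is at least $1$ on $S-v$. Lemma 4 proves the claim.

For $d\in G'$ we have

$$\mu\geqslant\mathbb E(s\,d^\top\xi-1/\varepsilon)^+\geqslant s|d|/\sqrt{2\pi}-1/\varepsilon .$$

Therefore $sL(\rho')\leqslant2\sqrt{2\pi}\,\mu/\varepsilon$.

The variable $W=\frac1n\sum_j\rho'(tr_j)$ has mean at least $\mu$, by convexity. As a function of $N$, it is $sL(\rho')/\sqrt n$-Lipschitz. By (a),

$$\mathbb P\big(W<\mu/(1+\varepsilon)\big)\leqslant e^{-n\varepsilon^4/(64\pi)} .$$

Outside this event, the point $x_j=(1+\varepsilon)t/n$ satisfies the cut of $\rho\geqslant\rho'$. A union bound gives the first assertion.

For the second, let $\varepsilon\to0$ slowly. With probability tending to $1$, the right-hand side of (8) is now at most $(2+o(1))(a+\sigma\sqrt{2/\pi})$ for all $j$. The reciprocal of this number bounds $D(\mathcal G)$ from below. □

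### 3.3 Sharpness

Much deeper cuts are valid. They can be generated once the family is large enough to record a rounded copy of $O(\log n)$ rows of $R$. We return to standard Gaussian $R$.

**Theorem 6 (Deep cuts from large families).** *Let $t\geqslant1$, $0<\alpha\leqslant1$, and let $p$ be a positive integer. Set*

$$\ell=\lceil64pt^2/\alpha^2\rceil,\qquad k=\lceil16\,\ell\,\alpha^{-2}\log(n+1)\rceil .$$

*Suppose that $S$ is a product whose factors include $S_1,\dots,S_k\subset\mathbb R^p$, and that*

$$\mathbb E\min\{1,\operatorname{dist}(s\xi,S_i)\}\geqslant\alpha\quad\text{for all }i\leqslant k\text{ and }0\leqslant s\leqslant t. \tag{9}$$

*Then there is a family $\mathcal F$ of CGF's with*

$$\log|\mathcal F|\leqslant nkp\log(17t\sqrt p/\alpha)$$

*such that, with probability at least $1-2/n$, some $\rho\in\mathcal F$ has $D(\rho)\geqslant t$.*

*Proof.* A CGF for $S_1\times\dots\times S_k$, composed with the coordinate projection, is a CGF for $S$. We may therefore discard the other rows. The function

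$$u(y)=\frac1k\sum_{i=1}^k\min\{1,\operatorname{dist}(y_i,S_i)\}$$

is $1/\sqrt k$-Lipschitz and vanishes on $S$. By (a), all columns have norm at most $2\sqrt{kp}$, except with probability at most $ne^{-kp/2}\leqslant1/n$.

Let $K=\operatorname{conv}\{0,tr_1,\dots,tr_n\}$. We use Maurey's sampling argument. Write a point of $K$ as a convex combination of these $n+1$ generators, and draw $\ell$ of them independently according to its weights. Their average has mean squared error at most $4t^2kp/\ell$. Hence every point of $K$ lies within $\alpha\sqrt k/4$ of an average of $\ell$ generators.

There are at most $(n+1)^\ell$ such averages. For each fixed choice of indices, the average has the law of $s\xi$ for some $s\leqslant t$. By (9) and Hoeffding's inequality, it has $u<3\alpha/4$ with probability at most $e^{-k\alpha^2/8}\leqslant(n+1)^{-2\ell}$. So, with probability at least $1-2/n$, the columns obey the norm bound and $u\geqslant\alpha/2$ on $K$. This implies

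$$\operatorname{dist}(K,S)\geqslant\alpha\sqrt k/2. \tag{10}$$

Fix a net of the ball $2\sqrt{kp}\,B$, with precision $\alpha\sqrt k/(4t)$ and at most $(17t\sqrt p/\alpha)^{kp}$ points. For each $n$-tuple $(y_1,\dots,y_n)$ of net points, form

$$V=\operatorname{conv}\{0,ty_1,\dots,ty_n\}+\frac{\alpha\sqrt k}4B .$$

Let $\mathcal F$ consist of the gauges of those sets $V$ that are $S$-free. This family does not depend on $R$.

If each $y_j$ is a net point nearest to $r_j$, then $K\subset V\subset K+(\alpha\sqrt k/2)B$. By (10), this $V$ is $S$-free. Its gauge has depth at least $t$. □

For copies of a fixed $S_0$ with $0\notin S_0$, condition (9) holds for every $t$ with some $\alpha>0$, by continuity. So in the setting of Theorem 3(ii), every fixed depth is reached by $\exp(O(n\log n))$ functions. For the integer lattice we also obtain the dependence on the depth.

**Corollary 1 (Number of functions needed).** *Fix $0<c<1$ and $t\geqslant2$. Let $S=\mathbb Z^q-f$ with $f$ balanced and $q\leqslant n^{1-c}$. As $n\to\infty$, the smallest families satisfying $D(\mathcal F)\geqslant t$ with high probability have*

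$$\log|\mathcal F|=\Theta\big(t^2\log t\cdot n\log n\big),$$

*with constants depending only on $c$.*

*Proof.* For the lower bound, Theorem 3(i) and Lemma 4 force $A(b)\geqslant(1-o(1))\,t\sqrt{8/\pi}$. This gives $b\geqslant c_0t^2\log t$ for an absolute constant $c_0>0$: use the first term of $A$ for bounded $t$ and the second for large $t$. Also $\Lambda\geqslant c\log n$.

For the upper bound, use rows with $f_i\in[1/4,3/4]$. Since $2\pi\operatorname{dist}(y,\mathbb Z)\geqslant1-\cos2\pi y$,

$$\mathbb E\operatorname{dist}(s\xi,\mathbb Z-f_i)\geqslant\frac{1-e^{-2\pi^2s^2}\cos2\pi f_i}{2\pi}\geqslant\frac1{2\pi}.$$

Theorem 6 applies with $p=1$, $\alpha=1/(2\pi)$ and $k=O(t^2\log n)$. There are enough such rows because $f$ is balanced. □

On these instances any single prescribed function has depth at most $\sqrt{\pi/8}+o(1)$ with high probability, while a family with $b=O(t^2\log t)$ reaches depth $t$. The order $\sqrt{b/\log b}$ in Theorem 1 therefore cannot be improved.
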